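\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\TV}{\mathcal{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}

\title{Second Order Path Variationals via Randomized Rounding of Slopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{BW23} proved that, for smooth exp-concave losses, the algorithm FLH-SIONS has dynamic regret $\tilde O(d^2n^{1/5}[\TV_1(w_{1:n})]^{2/5}\vee d^2)$, where $\TV_1$ measures the second differences of the comparators $w_{1:n}$. We derive this theorem in under a page from the standard interval regret guarantee of the same algorithm. We round the slopes of the comparator to a grid, using one uniform random number, and add them back up. The resulting sequence is piecewise linear, unbiased and close to the comparator. The proof needs no offline optimization problem, surrogate loss or variation-adapted partition, and it is the same in every dimension. It improves $d^2$ to $d$. A small variant lowers the factor on the leading term to $d^{4/5}$ and covers differences of every order.
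\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

In online convex optimization, a learner chooses $p_t\in\R^d$ in each round $t\in[n]:=\{1,\dots,n\}$, then sees a convex function $f_t$ and pays $f_t(p_t)$. When the environment drifts, the learner is compared with a moving sequence $w_{1:n}=(w_1,\dots,w_n)$ chosen in hindsight \citep{Z03}. Its \emph{dynamic regret} on an interval of rounds $[a,b]$ is
\[
R_{[a,b]}(w):=\sum_{t=a}^b \bigl(f_t(p_t)-f_t(w_t)\bigr),\qquad R_n(w):=R_{[1,n]}(w).
\]
A useful bound on $R_n(w)$ holds for all comparators at once and is smaller for the more regular ones.

\paragraph{Higher order variation.} Let $(Dw)_t=w_{t+1}-w_t$. For a sequence of vectors, let $\|\cdot\|_1$ be the sum of the $\ell_1$ norms of its terms, which is zero for an empty sequence. The path variational of order $k$ is
\[
\TV_k(w_{1:n}):=n^k\|D^{k+1}w_{1:n}\|_1 .
\]
Thus $\TV_0$ is the usual path length, and $\TV_1$ is the total change of slope after time is rescaled to $[0,1]$. For samples of a fixed continuous piecewise linear function, both stay bounded as $n$ grows.

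\paragraph{The fast rate and its proof.} For smooth exp-concave losses, \citet{BW21} obtained regret of order $n^{1/3}\TV_0^{2/3}$, and \citet[Theorem 3]{BW23} obtained $n^{1/5}\TV_1^{2/5}$. The algorithm for the second result combines two standard methods, but its analysis is long. It passes to the best comparator with a given variation, partitions time according to that sequence, and corrects a least squares line on each bin by a Newton step. The remaining terms are cancelled using the KKT conditions of the offline problem, with cases for sign patterns and boundary contacts and with help from computer algebra. A further reduction treats $d>1$.

\paragraph{Question and contributions.} This paper answers the following question.
\begin{center}
\textsf{Does the $n^{1/5}$ rate follow directly from low regret against lines on intervals?}
\end{center}
It does. Write $w_t=w_a+\sum_{j=a}^{t-1}(w_{j+1}-w_j)$ and round every slope in this sum up or down at random, with the same random threshold throughout. A shared threshold makes the rounded slope change rarely, so the learner does well against the new sequence. Unbiasedness and smoothness make the new sequence almost as good as $w$ on average. This gives two results.
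\begin{itemize}
\item We prove the theorem of \citet{BW23}, for their algorithm, parameters and assumptions, with $d$ in place of $d^2$ (Theorem~\ref{thm:main}). The argument is in Section~\ref{sec:proof}. Its only input is the classical interval regret bound, which we reprove in Appendix~\ref{app:sa}.
\item Rounding $k$th differences in place of slopes gives regret $\tilde O(d+d^{\frac{2k+2}{2k+3}}n^{\frac1{2k+3}}\TV_k^{\frac2{2k+3}})$ for FLH-SIONS with monomial covariates (Proposition~\ref{prop:k}). This is the extension conjectured in the conclusion of their paper.
\end{itemize}

\section{RELATED WORK}\label{sec:lit}

The closest work in method is \citet{WY26}. They reduce dynamic regret to switching regret through an unbiased random comparator with small variance and few switches. \emph{Our decomposition \eqref{eq:decomp}, and the use of unbiasedness to remove the linear term, are theirs.} Their random sequence is piecewise constant and is generated round by round, by occasional jumps that compensate for their small probability. It gives the first order rate $n^{1/3}$. Constant pieces cannot give more in such a decomposition: even for $w_t=t/n$, using $m\ll n$ of them leaves squared error of order at least $n/m^2$. Our step is to randomize the slopes, by an explicit formula in one random number. This leads to the bound of Lemma~\ref{lem:bin}, which is linear in the second order variation.

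The closest work in result is \citet{WZZ26}. They obtain optimal rates for difference variations of every fixed order from interval regret against polynomials, so we do not claim the exponents of $n$ and $\TV_k$ in Proposition~\ref{prop:k} as new. Their guarantees are for a different algorithm: a wrapper that runs an interval learner on surrogate losses over an enlarged ball, with corrected gradients and a final projection. The wrapper is proper and does not need smooth losses, and in those respects their result is stronger. The theorem studied here concerns FLH-SIONS run on the original losses, and our proof uses none of these devices. This comparison rests on their algorithm and statements; we have not checked the details of their higher order proof.

For first order path length, \citet{ZZS25} had already avoided KKT conditions by using mixability and a continuous fixed-share method, and \citet{Li26} obtain the optimal dimension dependence with another algorithm. For linear losses on the simplex, \citet{LS15} deduce dynamic regret from interval regret by splitting the comparator into weighted intervals, which is a forerunner of the averaging used here. Higher order variation was studied for squared loss and stochastic noise by \citet{BW20}. The rounding map itself is classical. It is a dithered quantizer \citep{GS93}, and sharing a threshold so that nearby inputs are rarely separated is familiar from approximation algorithms \citep{KT02}.

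\section{THE ALGORITHM}\label{sec:alg}

Figure~\ref{fig:alg} restates FLH-SIONS with the parameters of \citet{BW23}, which are $\epsilon=2$, $C=20$ and $\eta=\sigma$ in their notation. In every round a new copy of the scale invariant Online Newton Step \citep[SIONS;][]{LACL16} starts fitting a line in time. Follow the Leading History \citep[FLH;][]{HS07} averages the copies. All predictions lie in $[-20,20]^d$.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{SIONS expert started at round $a$.} For $t\ge a$ let
\[
x_t=(1,\,t-a+1)^\top,\qquad X_t=I_d\otimes x_t^\top,\qquad \cK_t=\{\theta:\|X_t\theta\|_\infty\le20\}.
\]
Start from $\theta_a=0$ and $A_{a-1}=2I$. In round $t\ge a$:
\begin{enumerate}
\item Predict $y_t^a=X_t\theta_t$.
\item Set $g_t=X_t^\top\nabla f_t(y_t^a)$ and $A_t=A_{t-1}+\sigma g_tg_t^\top$.
\item Set $\theta'_{t+1}=\theta_t-A_t^{-1}g_t$ and $\theta_{t+1}=\arg\min_{\theta\in\cK_{t+1}}\|\theta-\theta'_{t+1}\|_{A_t}$.
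\end{enumerate}
\textbf{FLH.} In round $t$, give the new expert weight $\pi_t^t=1/t$ and play $p_t=\sum_{a\le t}\pi_t^ay_t^a$. Then set
\[
\pi_{t+1}^a=\frac t{t+1}\cdot\frac{\pi_t^a\,e^{-\sigma f_t(y_t^a)}}{\sum_{j\le t}\pi_t^j\,e^{-\sigma f_t(y_t^j)}}\qquad(a\le t).
\]
\end{minipage}}
\caption{FLH-SIONS. Here $\|z\|_A^2=z^\top Az$.}\label{fig:alg}
\end{figure}

\begin{definition}
A sequence $v_{a:b}$ in $\R^d$ is \emph{linear} if $v_t=\alpha+t\beta$ on $[a,b]$ for some $\alpha,\beta\in\R^d$.
\end{definition}

The algorithm has logarithmic regret against every bounded linear sequence on every interval (Lemma~\ref{lem:sa}). Our proof uses nothing else about it. By \emph{FLH-SIONS of degree $K$} we mean the same algorithm with covariates $x_t=(1,j,\dots,j^K)^\top$, where $j=t-a+1$. Figure~\ref{fig:alg} is the case $K=1$.

\section{MAIN RESULTS}\label{sec:main}

We work under the assumptions of \citet{BW23}. In A2--A4, $t\in[n]$ and $x,y\in[-20,20]^d$ are arbitrary.
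\begin{description}
\item[A1.] The comparators lie in a set $\mathcal W\subseteq[-1,1]^d$.
\item[A2.] The losses are $1$-Lipschitz: $\|\nabla f_t(x)\|_2\le1$.
\item[A3.] The losses are $1$-smooth: $f_t(y)\le f_t(x)+\nabla f_t(x)^\top(y-x)+\frac12\|y-x\|_2^2$.
\item[A4.] The function $e^{-\sigma f_t}$ is concave on $[-20,20]^d$, and
\[
f_t(y)\ge f_t(x)+\nabla f_t(x)^\top(y-x)+\tfrac\sigma2\bigl(\nabla f_t(x)^\top(y-x)\bigr)^2 .
\]
\end{description}
As in that paper, $\tilde O$ treats $\sigma>0$ as a constant and suppresses logarithms of $n$, and $\vee$ denotes a maximum. Put
\[
L:=52d+\frac d\sigma\log(e+\sigma n^3)+\frac1\sigma\log(n+1)=\tilde O(d).
\]

\begin{theorem}\label{thm:main}
Under A1--A4, FLH-SIONS satisfies, for every comparator sequence,
\[
R_n(w)\le3L\Bigl(1+n^{1/5}[\TV_1(w_{1:n})]^{2/5}\Bigr)=\tilde O\Bigl(d\,n^{1/5}[\TV_1(w_{1:n})]^{2/5}\vee d\Bigr).
\]
\end{theorem}

This implies Theorem 3 of \citet{BW23}, which has $d^2$ in both places.

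\begin{remark}
\citet{BW23} state and use both parts of A4 with the same $\sigma$, and so do we. If the losses are only known to be $\alpha$-exp-concave and to satisfy A2, then both parts hold with $\sigma=\frac12\min\{\alpha,1/(160\sqrt d)\}$ \citep[Lemma 3]{HAK07}. For the algorithm run with this value, $L=\tilde O(d^{3/2})$ when $\alpha$ is fixed, which is still below $d^2$.
\end{remark}

The next result is not needed for Theorem~\ref{thm:main}. It is proved by the same method in Appendix~\ref{app:k}.

\begin{proposition}\label{prop:k}
Fix an integer $K\ge0$. Under A1--A4, FLH-SIONS of degree $K$ satisfies, for every comparator sequence,
\[
R_n(w)=\tilde O\Bigl(d+\min_{0\le k\le K}d^{\frac{2k+2}{2k+3}}\,n^{\frac1{2k+3}}\,[\TV_k(w_{1:n})]^{\frac2{2k+3}}\Bigr).
\]
In particular, the algorithm of Figure~\ref{fig:alg} has regret $\tilde O\bigl(d+\min\{d^{2/3}n^{1/3}\TV_0^{2/3},\,d^{4/5}n^{1/5}\TV_1^{2/5}\}\bigr)$.
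\end{proposition}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Fix the realized losses, the predictions and the comparator. The random number below is drawn afterwards and appears only in the analysis, so the adversary may be adaptive.

We start from the usual guarantee for FLH with Newton experts, proved in Appendix~\ref{app:sa}.

\begin{lemma}[interval regret]\label{lem:sa}
If $[a,b]\subseteq[n]$ and $v_{a:b}$ is linear with values in $[-2,2]^d$, then $R_{[a,b]}(v)\le L$.
\end{lemma}

Given $\delta>0$, draw a single $U$ uniformly from $[0,1)$, and round any $z\in\R^d$ coordinatewise by
\[
Q(z)_i:=\delta\,\lfloor z_i/\delta+U\rfloor .
\]

\begin{lemma}[rounding]\label{lem:round}
For all $z,z'\in\R^d$,
\[
\E\,Q(z)=z,\qquad\|Q(z)-z\|_\infty\le\delta,\qquad\Pr\bigl[Q(z)\ne Q(z')\bigr]\le\|z-z'\|_1/\delta .
\]
\end{lemma}
\begin{proof}
The number $z_i/\delta$ is rounded up with probability equal to its fractional part, and down otherwise. This gives the first two claims. If $z_i\le z_i'$, then $Q(z')_i-Q(z)_i$ takes values in $\{0,\delta,2\delta,\dots\}$ and has mean $z_i'-z_i$. It is therefore nonzero with probability at most $|z_i'-z_i|/\delta$. The case $z_i\ge z_i'$ is symmetric, and a union bound over $i$ finishes the proof.
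\end{proof}

\begin{lemma}[regret on any bin]\label{lem:bin}
For every interval $[a,b]\subseteq[n]$,
\[
R_{[a,b]}(w)\le L+\frac d2+L\,(b-a)^{3/2}\,\|D^2w_{a:b}\|_1 .
\]
\end{lemma}
\begin{proof}
For $a=b$ this follows from Lemma~\ref{lem:sa}. Otherwise let $\ell=b-a$, $\delta=\ell^{-3/2}$ and $s_j=w_{j+1}-w_j$, and define
\[
v_t:=w_a+\sum_{j=a}^{t-1}Q(s_j),\qquad t\in[a,b].
\]
Without $Q$, the right side would equal $w_t$. So Lemma~\ref{lem:round} gives $\E v_t=w_t$ and $\|v_t-w_t\|_\infty\le\ell\delta=\ell^{-1/2}$. In particular $v_t\in[-2,2]^d$. For every value of $U$,
\begin{equation}\label{eq:decomp}
R_{[a,b]}(w)=\underbrace{\sum_{t=a}^b\bigl(f_t(p_t)-f_t(v_t)\bigr)}_{T_1}+\underbrace{\sum_{t=a}^b\bigl(f_t(v_t)-f_t(w_t)\bigr)}_{T_2}.
\end{equation}
Split $[a,b]$ by starting a new piece at each $t$ with $a<t<b$ and $Q(s_t)\ne Q(s_{t-1})$. On each piece $v$ is linear, so each contributes at most $L$ to $T_1$ by Lemma~\ref{lem:sa}. Lemma~\ref{lem:round} bounds the expected number of pieces, and gives
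\[
\E\,T_1\le L\Bigl(1+\sum_{a<t<b}\frac{\|s_t-s_{t-1}\|_1}\delta\Bigr)=L+L\,\ell^{3/2}\|D^2w_{a:b}\|_1 .
\]
For $T_2$, apply A3 at $w_t$. The term $\nabla f_t(w_t)^\top(v_t-w_t)$ has mean zero and $v_a=w_a$, so
\[
\E\,T_2\le\frac12\sum_{t=a+1}^b\E\|v_t-w_t\|_2^2\le\frac12\cdot\ell\cdot\frac d\ell=\frac d2 .
\]
Now take expectations in \eqref{eq:decomp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\rho=n^{1/5}[\TV_1(w_{1:n})]^{2/5}$, so that $n^{3/2}\|D^2w_{1:n}\|_1=\rho^{5/2}$, and let $m=\lfloor\rho\rfloor+1$. Cut $[n]$ into consecutive bins of $\lceil n/m\rceil$ rounds, the last possibly shorter. There are at most $m$ bins, each has $b-a\le n/m$, and no second difference belongs to two of them. Summing Lemma~\ref{lem:bin} and using $d\le L$ and $\rho<m$,
\[
R_n(w)\le m\Bigl(L+\frac d2\Bigr)+L\,\frac{\rho^{5/2}}{m^{3/2}}\le3Lm\le3L(1+\rho).\qedhere
\]
\end{proof}

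\begin{remark}[why the earlier steps are not needed]
Most of the analysis of \citet{BW23} goes into a logarithmic regret bound against the offline optimum on bins with $(b-a+1)^{3/2}\|D^2w_{a:b}\|_1\le1$. That bound is a special case of Lemma~\ref{lem:bin}. Their KKT conditions and Newton step serve to cancel a first order term, which here has mean zero. Their partition keeps the variation in each bin small, because the squared error of a fitted line grows quadratically with it. The rounding error bound above does not depend on the variation at all. Variation only creates extra pieces, at a linear cost, and so bins of equal length suffice.
\end{remark}

\section{CONCLUSION}

The $n^{1/5}\TV_1^{2/5}$ dynamic regret of FLH-SIONS follows from its interval regret against lines by rounding the slopes of the comparator. Only A1, A3 and Lemma~\ref{lem:sa} enter the deduction, so it applies to any learner with such an interval guarantee. The same rounding handles differences of every order. We make no claim that the resulting powers of $d$ are optimal.

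\appendix

\section{Proof of Lemma~\ref{lem:sa}}\label{app:sa}

The arguments in this appendix are those of \citet{HS07}, \citet{HAK07} and \citet{LACL16}. They are included to make the paper self-contained.

\paragraph{FLH against expert $a$.} By concavity of $e^{-\sigma f_t}$, the sum in the denominator of the weight update is at most $e^{-\sigma f_t(p_t)}$. Starting from $\pi_a^a=1/a$ and multiplying the updates,
\[
1\ge\pi_{b+1}^a\ge\frac1{b+1}\exp\Bigl(\sigma\sum_{t=a}^b\bigl(f_t(p_t)-f_t(y_t^a)\bigr)\Bigr).
\]
Hence
\begin{equation}\label{eq:flh}
\sum_{t=a}^b\bigl(f_t(p_t)-f_t(y_t^a)\bigr)\le\frac1\sigma\log(n+1).
\end{equation}

\paragraph{Expert $a$ against the line.} Write $v_t=X_t\theta$, taking slope zero if $a=b$. In each coordinate the slope is at most $4$ in absolute value and the intercept is at most $6$, so $\|\theta\|_2^2\le52d$. Also $\theta\in\cK_t$ for all $t\in[a,b]$.

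Let $r_t=g_t^\top(\theta_t-\theta)=\nabla f_t(y_t^a)^\top(y_t^a-v_t)$. By A4, and by expanding $\|\theta'_{t+1}-\theta\|_{A_t}^2$,
\[
2\bigl(f_t(y_t^a)-f_t(v_t)\bigr)\le2r_t-\sigma r_t^2=\|\theta_t-\theta\|_{A_{t-1}}^2-\|\theta'_{t+1}-\theta\|_{A_t}^2+g_t^\top A_t^{-1}g_t .
\]
For $t<b$, projection onto the convex set $\cK_{t+1}\ni\theta$ gives $\|\theta_{t+1}-\theta\|_{A_t}\le\|\theta'_{t+1}-\theta\|_{A_t}$. Moreover,
\[
\sigma g_t^\top A_t^{-1}g_t=1-\frac{\det A_{t-1}}{\det A_t}\le\log\frac{\det A_t}{\det A_{t-1}} .
\]
Both sums telescope, and so
\begin{equation}\label{eq:ons}
\sum_{t=a}^b\bigl(f_t(y_t^a)-f_t(v_t)\bigr)\le\|\theta\|_2^2+\frac1{2\sigma}\log\det(A_b/2).
\end{equation}
By A2, $\|g_t\|_2^2\le\|x_t\|_2^2\le2n^2$. Each of the $2d$ eigenvalues of $A_b/2$ is therefore at most $1+\sigma n^3$. Adding \eqref{eq:flh} and \eqref{eq:ons} proves the lemma.\qed

\section{Proof of Proposition~\ref{prop:k}}\label{app:k}

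We round $k$th differences in place of slopes. To improve the dependence on $d$, we also place the origin of the grid at the first such difference in each bin.

\paragraph{Interval regret in degree $K$.} Let $v_{a:b}$ be a polynomial in $t$ of degree at most $K$, with values in $[-2,2]^d$, and let $q=\min\{b-a+1,K+1\}$. On $[a,b]$, it agrees with the polynomial of degree less than $q$ through its first $q$ values. Inverting the Vandermonde matrix at the nodes $1,\dots,q$ gives $v_t=X_t\theta$ with $\|\theta\|_2^2\le c_Kd$, where $c_K\ge1$ depends only on $K$. Inequalities \eqref{eq:flh} and \eqref{eq:ons} hold as before, now in dimension $(K+1)d$ and with $\|g_t\|_2^2\le(K+1)n^{2K}$. Thus
\begin{equation}\label{eq:LK}
R_{[a,b]}(v)\le L_K:=c_Kd+\frac{(K+1)d}{2\sigma}\log\bigl(e+(K+1)\sigma n^{2K+1}\bigr)+\frac1\sigma\log(n+1).
\end{equation}
Note that $L_K=\tilde O(d)$, $L_K\ge d$ and $L_K\ge d/(2\sigma)$.

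\paragraph{Variance of the rounding.} If $z_i/\delta$ has fractional part $\phi$, then $Q(z)_i$ has variance $\delta^2\phi(1-\phi)$. This is at most $\delta\operatorname{dist}(z_i,\delta\mathbb Z)\le\delta|z_i|$. Hence
\begin{equation}\label{eq:var}
\E\|Q(z)-z\|_2^2\le\delta\|z\|_1 .
\end{equation}

\paragraph{The bins.} Fix $0\le k\le K$ and set
\[
\rho=\bigl(n[\TV_k(w_{1:n})]^2/d\bigr)^{1/(2k+3)},\qquad m=\lfloor\rho\rfloor+1,\qquad h=n/m .
\]
It suffices to show that $R_n(w)\le3L_Km$. By A4, the regret in one round is at most $\max_{r\in\R}(r-\sigma r^2/2)=1/(2\sigma)$. If $h<d$, this already gives $R_n(w)\le md/(2\sigma)\le L_Km$. So assume $h\ge d$, and put $\delta=\sqrt d\,h^{-k-1/2}$, so that $h^k\delta\le1$. As before, cut $[n]$ into at most $m$ bins $[a,b]$ with $b-a\le h$.

\paragraph{Regret on one bin.} Let $\Delta=\|D^{k+1}w_{a:b}\|_1$. We claim that
\begin{equation}\label{eq:bink}
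R_{[a,b]}(w)\le L_K\Bigl(1+\frac\Delta\delta\Bigr)+\frac12h^{2k+1}\delta\Delta .
\end{equation}
If $b-a\le k$, then $w_{a:b}$ is a polynomial of degree at most $k$, and \eqref{eq:LK} applies. Otherwise, for $j\in[a,b-k]$ let
\[
s_j=(D^kw)_j,\qquad\xi_j=Q(s_j-s_a)-(s_j-s_a).
\]
Let $S$ be the summation operator $(S\xi)_t=\sum_{j=a}^{t-1}\xi_j$. It lengthens a sequence by one term and satisfies $DS\xi=\xi$. Define $v=w+S^k\xi$ on $[a,b]$. Then $v_a=w_a$; for $k=0$ this holds because $Q(0)=0$.

By Lemma~\ref{lem:round} and \eqref{eq:var}, we have $\E\xi_j=0$, $\|\xi_j\|_\infty\le\delta$ and $\E\|\xi_j\|_2^2\le\delta\|s_j-s_a\|_1\le\delta\Delta$. Each application of $S$ sums at most $h$ terms. Linearity and the triangle inequality, in $\ell_\infty$ and in mean square, give
\[
\E v_t=w_t,\qquad\|v_t-w_t\|_\infty\le h^k\delta\le1,\qquad\E\|v_t-w_t\|_2^2\le h^{2k}\delta\Delta .
\]
So $v_t\in[-2,2]^d$, and A3 yields $\E\,T_2\le\frac12h^{2k+1}\delta\Delta$ in \eqref{eq:decomp}.

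Next, $(D^kv)_j=s_a+Q(s_j-s_a)$. By Lemma~\ref{lem:round}, this sequence changes value at most $\Delta/\delta$ times in expectation. If it is constant on $[i,j]$, then $v$ is a polynomial of degree at most $k$ on $[i,j+k]$. Its maximal constant runs, with the last one extended to $b$, therefore partition $[a,b]$ into pieces to which \eqref{eq:LK} applies. Hence $\E\,T_1\le L_K(1+\Delta/\delta)$, which proves \eqref{eq:bink}.

\paragraph{Summing over bins.} Since $h^{2k+1}\delta=d/\delta\le L_K/\delta$, the right side of \eqref{eq:bink} is at most $L_K(1+2\Delta/\delta)$. The sum of $\Delta/\delta$ over the bins is at most
\[
\frac{\TV_k(w_{1:n})}{n^k}\cdot\frac{(n/m)^{k+1/2}}{\sqrt d}=\frac{\rho^{k+3/2}}{m^{k+1/2}}\le m .
\]
Thus $R_n(w)\le3L_Km\le3L_K(1+\rho)$. The algorithm does not depend on $k$, so we may take the minimum over $0\le k\le K$.\qed

\end{document}
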